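# On the Size of Polynomial Networks That Simulate Sigmoidal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Livni, Shalev-Shwartz and Shamir showed that a sigmoidal network with $n$ neurons, depth $t$ and bounded weights can be approximated to accuracy $\epsilon$ using $\tilde O(n(t+\log\frac1\epsilon))$ squaring neurons. We show that the optimal number is $\Theta(n\log(t+\log\frac1\epsilon))$ whenever the average width is at least $t+\log\frac1\epsilon$. The lower bound is unconditional and also holds for narrow networks. It allows the approximating network to have any depth, arbitrary real weights, and ReLU, threshold and division gates. In particular, an explicit sigmoidal network with $n$ neurons requires $\Omega(n\log n)$ such gates even at constant accuracy. The proof extends the Baur–Strassen degree method from exact computation to uniform approximation.

## 1 Introduction

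A standard way to compare two activation functions is to ask how many neurons of one kind are needed to simulate a network built from the other. We study this question for the sigmoid $\sigma(z)=1/(1+e^{-z})$ and the square $z\mapsto z^2$.

Let $\mathcal N_{t,n,L}$ be the class of layered sigmoidal networks with $t$ layers and $n$ neurons, on any number of inputs. The last layer is affine, and the weights and bias of each neuron satisfy $\|\mathbf w\|_1+|b|\le L$.

In a *polynomial network*, each hidden neuron squares an affine function of the inputs and of earlier neurons, and each output is such an affine function. The weights are arbitrary reals, and connections may skip layers. The size is the number of hidden neurons.

We say that $g$ *$\epsilon$-approximates* $f$ if $\|f(\mathbf x)-g(\mathbf x)\|_\infty\le\epsilon$ whenever $\|\mathbf x\|_\infty<1$. Let $S(t,n,L,\epsilon)$ be the least $s$ such that every member of $\mathcal N_{t,n,L}$ is $\epsilon$-approximated by a polynomial network of size at most $s$. Logarithms are natural unless a base is shown, and throughout
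$$\Lambda=t+\log(1/\epsilon).$$

Theorem 4 of Livni, Shalev-Shwartz and Shamir [14] gives $S\le nB_n$ with an overhead $B_n=\tilde O(L\Lambda)$. Their proof replaces each sigmoid by its own small network.

Better replacements are known if division is allowed. They come from fast algorithms for elementary functions [8]. Ahrendt [1] computes $N$ bits of the exponential with $O(\log^2N)$ arithmetic operations, which gives overhead $O(\log^2\Lambda)$ for fixed $L$. Following work on rational approximation of ReLU networks [10, 18], Tang and Townsend [17] approximate the sigmoid and related activations by rational networks of size $O((\log\log\frac1\epsilon)^3)$. They also show that a single activation needs size $\Omega(\log\log\frac1\epsilon)$.

A lower bound for one neuron cannot simply be multiplied by $n$. The approximating network may share work among neurons, and it need not compute their values at all. For example, a sum of $n$ logarithms costs only $n-1$ multiplications and one logarithm. Our main result determines how much sharing is possible for sigmoids.

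**Theorem 1.** *There is a constant $\Lambda_0$ such that, for every fixed $L\ge16$ and all $t\ge2$ and $0<\epsilon\le1/8$ with $\Lambda\ge\Lambda_0$,*
$$S(t,n,L,\epsilon)=\Theta(n\log\Lambda)\qquad\text{for all }n\ge t\Lambda .$$

In more detail:

- Sharing work within each layer reduces the overhead of [14] exponentially. For wide networks this uses fewer neurons than the constructions based on [1, 17], and it needs no division (Sec. 2).
- No further saving is possible beyond a constant factor (Sec. 3). This is the main contribution. The lower bound covers every fixed piecewise rational activation, and it has the following consequences.
  - One hidden layer of $n$ sigmoids can require $\Omega(n\log\log\frac1\epsilon)$ neurons, which is $n$ times the single-neuron bound.
  - A sigmoidal network with bounded weights can require $\Omega(n\log n)$ neurons at accuracy $1/8$. So no fixed piecewise rational activation simulates sigmoidal networks with constant overhead.
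  - Every valid choice of $B_n$ in Theorem 4 of [14] is $\Omega(\log(L\Lambda))$.

Lower bounds of order $n\log n$ are classical for the exact evaluation of polynomials (Strassen [16], Baur and Strassen [3]) and for exact membership in semialgebraic sets (Ben-Or [4]). They use the degree or the topology of the object being computed. Uniform approximation need not preserve either, so a further argument is required. We know of no earlier superlinear lower bound for approximating sigmoidal networks by polynomial or rational networks of unrestricted depth.

Two regimes remain open. For $n$ much smaller than $t\Lambda$ the lower bound still holds, but we do not match it. We also do not determine the dependence on $L$ for wide networks when $L$ is superpolynomial in $\Lambda$.

## 2 Wide Sigmoidal Networks Are Cheap to Simulate

All neurons in a layer apply the same function. Once $\sigma$ is replaced by a polynomial, simulating a layer means evaluating one polynomial at many points. A polynomial of degree $K$ can be evaluated at $K$ points with $O(K\log K)$ multiplications when linear operations are free [7, 16]. Since size counts neurons, this is the relevant cost.

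**Theorem 2.** *Let $L\ge3$, $t\ge2$, $0<\epsilon<1$ and $K=L(t\log L+\log\frac1\epsilon)$. Every $f\in\mathcal N_{t,n,L}$ is $\epsilon$-approximated by a polynomial network of size $O(n\log K+tK)$ and depth $O(t\log K)$.*

*If connections may not skip layers, size $O((n+tK)\log K\,(\log\log K)^2)$ and depth $O(t\log K\log\log K)$ suffice.*

The proof is in the appendix. For fixed $L$ we have $K=\Theta(\Lambda)$, which gives the upper bound in Thm. 1. The second statement shows that Thm. 1 holds for the strictly layered networks of [14] up to a factor $(\log\log\Lambda)^2$. The construction uses dense linear maps, so the saving over [1, 17] is in neurons. We do not claim a saving in edges.

## 3 The Hardness of Simulating Sigmoidal Networks

We prove the lower bound in a stronger model. In a *piecewise rational network*, each gate computes one of
$$\ell\cdot\ell',\qquad \ell/\ell',\qquad \mathbf 1[\ell>0],$$
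where $\ell,\ell'$ are arbitrary real affine functions of the inputs and of earlier gates. Division by zero returns $0$. The output is affine, and the size is the number of gates.

A square costs one gate and a ReLU costs two. Any piecewise rational activation with boundedly many pieces of bounded degree costs $O(1)$ gates.

### 3.1 The Hard Network

The hard network has one wide layer followed by a chain of single neurons. On inputs $x_0,\dots,x_m$, define
$$u_0=\frac1m\sum_{i=1}^m\sigma\!\left(x_i-\tfrac52\right)-\sigma\!\left(x_0-\tfrac52\right),\qquad u_j=\sigma(8u_{j-1})-\tfrac12,\qquad f_{m,t}=u_{t-2}.$$
Then $f_{m,t}\in\mathcal N_{t,\,m+t,\,16}$.

**Theorem 3.** *There are constants $c,\Lambda_0>0$ such that the following holds for $m\ge8$, $t\ge2$ and $0<\epsilon\le1/8$ with $\Lambda\ge\Lambda_0$. Every piecewise rational network that $\epsilon$-approximates $f_{m,t}$ has size at least $c\,m\log\Lambda$.*

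Taking $m=n-t$ gives the bound $\Omega(n\log\Lambda)$ for all $n\ge\max\{2t,16\}$. Together with Thm. 2, this proves Thm. 1. The choices $t=2$ and $t=\lfloor\sqrt n/2\rfloor$ give two special cases.

**Corollary 1.** *For small $\epsilon$ and $m\ge8$, approximating the depth-2 network $f_{m,2}$ to accuracy $\epsilon$ requires size $\Omega(m\log\log\frac1\epsilon)$. Polynomial networks attain this bound when $m\ge\log\frac1\epsilon$.*

**Corollary 2.** *For large $n$ and $t=\lfloor\sqrt n/2\rfloor$, the smallest polynomial network that $\frac18$-approximates the $n$-neuron network $f_{n-t,t}$ has size $\Theta(n\log n)$. The same holds for piecewise rational networks.*

The overhead $B_n$ in [14] depends only on $t,L,\epsilon$. Combining Thm. 3 with Markov's inequality for polynomials bounds it in all three parameters.

**Corollary 3.** *Let $L\ge16$, and let $t,\epsilon$ be as in Thm. 3. If $S(t,n,L,\epsilon)\le nB$ for every $n\ge t$, then $B=\Omega(\log(L\Lambda))$.*

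By Thm. 2, overhead $O(\log(L\Lambda))$ is achieved for all $n\ge tK$.

### 3.2 A Degree Bound for Approximation

The chain in $f_{m,t}$ amplifies $u_0$ exponentially. An approximation of $f_{m,t}$ must therefore decide the sign of $u_0$ outside a margin $e^{-\Omega(\Lambda)}$. We show that this decision is already expensive.

Substitute $z_i=x_i-\frac52$, and write
$$I=\left(-\tfrac72,-\tfrac32\right),\qquad \mathbf z=(z_1,\dots,z_m),\qquad u(z_0,\mathbf z)=\frac1m\sum_{i=1}^m\sigma(z_i)-\sigma(z_0).$$
We say that $G$ *separates with margin $\eta$* if, everywhere on $I^{m+1}$,
$$u<0\ \Longrightarrow\ G<0,\qquad\qquad u\ge\eta\ \Longrightarrow\ G\ge0 .$$

**Theorem 4.** *Let $D$ be a sufficiently large integer and let $m\ge8$. A piecewise rational network that separates with margin $e^{-3D^6}$ has size at least $\frac m{40}\log_2D-2m$.*

The proof has three steps, carried out in the appendix.

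1. **Recovering derivatives.** The network $G$ may be discontinuous, but $\sigma$ is strongly convex on $I$. By maximizing linear functions over regions where $G<0$, we find points close to $(a_i,\sigma'(a_i))_{i\le m}$ in most coordinates, for every $\mathbf a\in I^m$. If $G$ has $s$ gates, these points come from varieties of dimension $m+2$ and total degree $2^{O(s+m)}$.
2. **Using transcendence.** The curve $(a,\sigma'(a))$ is not algebraic. It therefore carries $D^2$ independent polynomials of degree less than $D$ in each variable, and a product of $m$ copies carries $D^{2m}$. We show that at least $4^{-m}D^{3m/2}$ of them remain independent on the perturbed points.
3. **Counting dimensions.** The varieties of the first step carry at most $2^{O(s+m)}D^{m+2}$ independent polynomials of this kind. Comparing the two counts gives $s=\Omega(m\log D)$.

Several ingredients have precedents. Dimension counting appears in Schönhage's proof of the degree bound [15]. The contrast between polynomials on algebraic and transcendental curves underlies the method of Bombieri and Pila [6], and was quantified for the exponential curve by Coman and Poletsky [12]. The trace argument in the second step is a variant of the usual rank bound for perturbed identity matrices [2].

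## A Proofs

### A.1 Proof of Thm. 2

The following lemma is the known multipoint evaluation algorithm, in the form given in [5, 9]. We include the proof to check its cost as a network.

**Lemma 1.** *Let $k\le R$ be powers of two with $R\ge4$, and let $p$ be a fixed real polynomial of degree less than $R$. The map $(z_1,\dots,z_k)\mapsto(p(z_1),\dots,p(z_k))$ is computed by a polynomial network of size $O(k\log k+R)$ and depth $O(\log R)$.*

*It is also computed by a strictly layered one of size $O(R\log R\,(\log\log R)^2)$ and depth $O(\log R\log\log R)$.*

*Proof.* Two polynomials of degree at most $r$, given by their coefficients, can be multiplied by one layer of $O(r)$ squares. Evaluate both at $2r+1$ fixed points, multiply the values using $4ab=(a+b)^2-(a-b)^2$, and interpolate. Evaluation and interpolation are linear maps.

Place $z_1,\dots,z_k$ at the leaves of a complete binary tree. For a node $v$ with $|v|$ leaves below it, put $Q_v(X)=\prod_{i\in v}(X-z_i)$. Each level of these polynomials is obtained from the level below by one layer of $O(k)$ squares.

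Expand $p/Q_v$ as a Laurent series in $1/X$, and let $C_v$ be the list of coefficients of $X^{-1},\dots,X^{-|v|}$. At leaf $i$, this list is the single number $p(z_i)$. We compute the lists from the root down.

At the root, $C_v$ is a fixed linear function of the coefficients of $1/\tilde Q\bmod Y^R$, where $\tilde Q(Y)=\prod_i(1-z_iY)$. Starting from $H=1$, the iteration $H\leftarrow H(2-\tilde QH)$ doubles the number of correct coefficients of $1/\tilde Q$. Truncating at each step, it uses $O(R)$ squares in total and has depth $O(\log R)$.

If $v$ has children $w,w'$, then $p/Q_w=(p/Q_v)Q_{w'}$. For $1\le j\le|w|$, the coefficient of $X^{-j}$ on the right involves only the coefficients of $X^{-j},\dots,X^{-j-|w'|}$ in $p/Q_v$. These all belong to $C_v$. Thus $C_w$ is obtained by one polynomial multiplication, and each level costs $O(k)$ squares. This proves the first claim.

In a layered network, carrying a value through a layer costs two squares, since $4z=(z+1)^2-(z-1)^2$. The downward pass needs the $h=O(\log R)$ levels of the $Q_v$ in reverse order, and we supply them by checkpointing [13]. To list a range of levels in reverse, store its first level, compute the middle one, and recurse on the upper half and then on the lower half. This takes $O(h\log h)$ steps and stores $O(\log h)$ levels at a time. The resulting network has depth $O(h\log h)$ and width $O(R\log h)$. ∎

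#### Back to the proof of Thm. 2

Let $\gamma=\epsilon(2L)^{-t}$. The function $\sigma$ is analytic and bounded by $1$ on the strip $|\operatorname{Im}z|\le\pi/2$. This strip contains the Bernstein ellipse of $[-2L,2L]$ with parameter $\rho=1+\frac1{2L}$. The Chebyshev truncation of degree $r$ therefore has error at most $2\rho^{-r}/(\rho-1)$ [19, Thm. 8.2]. Hence there are a power of two $R=O(K)$ and a polynomial $p$ of degree less than $R$ such that $|p-\sigma|\le\gamma$ on $[-2L,2L]$.

Replace every $\sigma$ in $f$ by $p$. We claim that the error $e_l$ in hidden layer $l$ is at most $(2L)^{l-1}\gamma$, and in particular at most $1$. This is clear for $l=1$. If it holds for layer $l-1$, then the new pre-activations of layer $l$ lie in $[-2L,2L]$. Since $\sigma$ is 1-Lipschitz,
$$e_l\le Le_{l-1}+\gamma\le(2L)^{l-1}\gamma .$$
The output error is thus at most $Le_{t-1}\le\epsilon$.

Split a layer of $n_l$ neurons into groups of size $R$ and at most one smaller group, and pad the smaller group to a power of two. By Lemma 1, the layer costs $O(n_l\log R+R)$ squares and depth $O(\log R)$. Summing over layers proves the first statement. For the second, pad every group to size $R$ and use the layered construction. ∎

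### A.2 Proof of Thm. 4

The *cost* of a straight-line program is its number of multiplications and divisions, with affine operations free. We use three published results.

- **Derivative inequality [3].** If a rational function has a program of cost $r$, then all its first partial derivatives together have a program of cost at most $3r$.
- **Degree bound [16].** If a rational map on $\mathbb C^k$ has a program of cost $r$, then the Zariski closure of its graph has degree at most $2^r$. This closure is an irreducible variety of dimension $k$.
- **Hilbert function bound [11].** On an irreducible complex affine variety of dimension $k$ and degree $\Delta$, the restrictions of the polynomials of total degree at most $E$ form a space of dimension at most $\Delta\binom{E+k}{k}$.

The first lemma extracts information about $\sigma'$ from a separating network.

**Lemma 2.** *Suppose that a piecewise rational network $G$ of size $s$ separates with margin $\eta>0$. Then there is a family $\mathcal F$ of at most $2^s$ rational functions of $(z_0,\mathbf z)$, each of cost at most $3s+4m+2$, with the following property.*

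*For every $\mathbf a\in I^m$ there are $\Phi\in\mathcal F$, a point $(z_0,\mathbf z)\in I^{m+1}$ at which $\Phi$ is regular, and $\nu>0$, such that*
$$\nu\nabla_{\mathbf z}\Phi(z_0,\mathbf z)=(\sigma'(a_1),\dots,\sigma'(a_m)),\qquad\|\mathbf z-\mathbf a\|_2^2\le240\,m\eta .$$

*Proof.* **The family.** For each assignment $\pi$ of bits to the threshold gates, replace those gates by the assigned constants. Then go through the gates in order, replacing a division gate by $0$ whenever its divisor is the zero rational function. The result is a straight-line program $P_\pi$.

The *guards* of $P_\pi$ are the following rational functions, omitting any that vanish identically:

- the divisors of the remaining division gates;
- the arguments of the replaced threshold gates;
- the output;
- the functions $z_i+\frac72$ and $z_i+\frac32$ for $1\le i\le m$.

There are at most $s+2m+1$ guards. Define
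$$\Phi_\pi=\sum_{q\text{ a guard of }P_\pi}q^{-2}.$$
Its cost is at most $s+2(s+2m+1)$. Let $\mathcal F$ consist of the functions $\Phi_\pi$.

Call a real point *generic* if every $P_\pi$ runs there without dividing by zero and no guard vanishes. The other points lie in a finite union of proper algebraic sets, so generic points are dense.

**A region where $G<0$.** Fix $\mathbf a$, and let $\boldsymbol\xi=(\sigma'(a_i))_{i\le m}$. By the intermediate value theorem there is $a_0\in I$ with $u(a_0,\mathbf a)=0$. Since $\sigma$ is strictly increasing, the open set $\{u<0\}$ accumulates at $(a_0,\mathbf a)$. We can therefore choose a generic point $(z_0,\mathbf z^0)\in I^{m+1}$ with
$$u(z_0,\mathbf z^0)<0,\qquad\langle\boldsymbol\xi,\mathbf z^0-\mathbf a\rangle\ge-m\eta/2 .$$
Then $G(z_0,\mathbf z^0)<0$. Let $\pi$ be the values of the threshold gates of $G$ at this point. Keep $z_0$ fixed from now on, and write $\Phi(\mathbf z)=\Phi_\pi(z_0,\mathbf z)$.

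Let $U$ be the set of $\mathbf z\in\mathbb R^m$ at which $P_\pi$ runs without dividing by zero and every guard has the same sign as at $\mathbf z^0$. This set is open, contains $\mathbf z^0$, and lies in $I^m$.

By induction over the gates, $G$ and $P_\pi$ compute the same values at $\mathbf z^0$, and then also throughout $U$. Indeed, each threshold argument either keeps its sign or vanishes identically, and a division by an identically zero divisor returns $0$ in both. Hence $G<0$ on $U$. Since $G$ separates,
$$u(z_0,\mathbf z)<\eta\qquad\text{for all }\mathbf z\in U. \tag{1}$$

**A critical point.** Each set $\{\mathbf z\in U:\Phi(\mathbf z)\le T\}$ with $T>0$ is compact. It is bounded, so consider a convergent sequence in it. Along the sequence, every guard has absolute value at least $T^{-1/2}$. By induction over the gates, $P_\pi$ runs at the limit and all its values converge. The guards keep their signs, so the limit belongs to the set.

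Choose $\nu>0$ with $\nu\Phi(\mathbf z^0)\le m\eta/4$. The function $\langle\boldsymbol\xi,\mathbf z\rangle$ is bounded on $U$. By compactness, $\langle\boldsymbol\xi,\mathbf z\rangle-\nu\Phi(\mathbf z)$ attains its maximum over $U$ at some point $\mathbf z$. As $U$ is open, $\nu\nabla\Phi(\mathbf z)=\boldsymbol\xi$. As $\Phi\ge0$,
$$\langle\boldsymbol\xi,\mathbf z-\mathbf a\rangle\ge\langle\boldsymbol\xi,\mathbf z^0-\mathbf a\rangle-\nu\Phi(\mathbf z^0)\ge-3m\eta/4. \tag{2}$$

**Distance from $\mathbf a$.** The generic point can be taken arbitrarily close to $(a_0,\mathbf a)$, so we may also assume that $\sigma(z_0)\le\sigma(a_0)+\eta/4$. Then (1) gives
$$\sum_{i=1}^m\big(\sigma(z_i)-\sigma(a_i)\big)\le5m\eta/4 .$$
On $I$ we have $\sigma'\ge0.028$ and $1-2\sigma\ge0.63$, so $\sigma''=\sigma'(1-2\sigma)\ge1/60$. The sum is therefore at least
$$\langle\boldsymbol\xi,\mathbf z-\mathbf a\rangle+\|\mathbf z-\mathbf a\|_2^2/120 .$$
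Together with (2), this yields $\|\mathbf z-\mathbf a\|_2^2\le240\,m\eta$. ∎

The next lemma is the only place where transcendence is used. We write $\mathbf e_k$ for the standard basis vectors.

**Lemma 3.** *Let $D$ be sufficiently large and $N=D^2$. There are nodes $\alpha_1,\dots,\alpha_N\in I$ and real polynomials $A_1,\dots,A_N$ in $(z,y)$, of degree less than $D$ in each variable, such that $\mathbf A=(A_1,\dots,A_N)$ never vanishes and*
$$|z-\alpha_k|\le e^{-D^6}\quad\Longrightarrow\quad\|\mathbf A(z,\sigma'(\alpha_k))-\mathbf e_k\|_2\le\tfrac13 .$$

*Proof.* Let $M=2D^2$, and let $A\ne0$ have degree less than $D$ in each variable. Since $\sigma'(z)=e^z/(1+e^z)^2$,
$$(1+e^z)^{2D-2}A(z,\sigma'(z))=\sum_{k=0}^{2D-2}p_k(z)e^{kz},\qquad\deg p_k<D .$$
The $p_k$ are not all zero, because the image of $(z,w)\mapsto(z,w/(1+w)^2)$ has nonempty interior. By the standard induction using Rolle's theorem, such a sum has fewer than $D(2D-1)$ real zeros. Thus $A(z,\sigma'(z))$ cannot vanish at $M$ distinct real points.

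Put $\delta=\log(1+1/M)$, so that $0.9\le M\delta\le1$. The $M$ points $-l\delta$, for integers $2M<l\le3M$, lie in $[-3,-1.8]\subset I$. At these points $\sigma'$ is rational:
$$y_l:=\sigma'(-l\delta)=\frac{(M(M+1))^l}{q_l},\qquad q_l=\big((M+1)^l+M^l\big)^2\le e^{O(D^2\log D)} .$$

Consider the $M\times N$ matrix with entries $l^ay_l^b$, whose columns are indexed by $0\le a,b<D$. By the first paragraph it has rank $N$. Choose $N$ rows forming an invertible matrix $E$, and let $\alpha_1,\dots,\alpha_N$ be the corresponding points.

Multiplying row $l$ of $E$ by $q_l^{D-1}$ gives an integer matrix. Its entries and the multipliers are at most $H=e^{O(D^3\log D)}$, and its determinant has absolute value at least $1$. By Cramer's rule, the entries of $E^{-1}$ have absolute value at most
$$N!\,H^{N+1}=e^{O(D^5\log D)} .$$

Use the columns of $E^{-1}$ as coefficients of the monomials $(-z/\delta)^ay^b$. The resulting polynomials satisfy $\mathbf A(\alpha_k,\sigma'(\alpha_k))=\mathbf e_k$. Uniqueness of interpolation gives $\sum_kA_k\equiv1$, so $\mathbf A$ never vanishes.

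Finally, $\|\partial_z\mathbf A\|_2\le e^{O(D^5\log D)}$ on $I\times[0,1]$. For large $D$ this is at most $e^{D^6}/3$, and the claim follows. ∎

Lemma 2 controls only the average distance from $\mathbf a$. The last lemma shows that this suffices, with no loss as $m$ grows.

**Lemma 4.** *For each word $\mathbf j\in[N]^m$, let $\mathbf v_{\mathbf j,1},\dots,\mathbf v_{\mathbf j,m}\in\mathbb R^N$ be nonzero vectors such that $\|\mathbf v_{\mathbf j,i}-\mathbf e_{j_i}\|_2\le\frac13$ for all but at most $m/8$ indices $i$. Then the tensors $T_{\mathbf j}=\bigotimes_i\mathbf v_{\mathbf j,i}$ span a space of dimension at least $4^{-m}N^{3m/4}$.*

*Proof.* Call $i$ *good* for $\mathbf j$ if the stated inequality holds. Rescale all the vectors to unit length, which does not change the span. Let $\kappa(\mathbf j)_i$ be the position of an entry of $\mathbf v_{\mathbf j,i}$ of largest absolute value.

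For good $i$, this position is $j_i$ and the squared entry is at least $1/2$. For every $i$, the squared entry is at least $1/N$. Hence
$$\langle T_{\mathbf j},\mathbf e_{\kappa(\mathbf j)}\rangle^2\ge2^{-m}N^{-m/8}.$$

The words $\mathbf j$ and $\kappa(\mathbf j)$ differ in at most $m/8$ positions. So each word has at most $2^mN^{m/8}$ preimages under $\kappa$, and the image of $\kappa$ has at least $2^{-m}N^{7m/8}$ elements.

Let $\Pi$ be the orthogonal projection onto the span. Each $T_{\mathbf j}$ is a unit vector in the span, so $\|\Pi\mathbf e_{\kappa(\mathbf j)}\|_2^2\ge\langle T_{\mathbf j},\mathbf e_{\kappa(\mathbf j)}\rangle^2$. The dimension is therefore
$$\operatorname{tr}\Pi=\sum_{\mathbf k\in[N]^m}\|\Pi\mathbf e_{\mathbf k}\|_2^2\ \ge\ 2^{-m}N^{7m/8}\cdot2^{-m}N^{-m/8}. \qquad∎$$

#### Back to the proof of Thm. 4

Let $G$ have size $s$ and separate with margin $\eta=e^{-3D^6}$. Take the nodes and polynomials of Lemma 3. For each $\mathbf j\in[N]^m$, apply Lemma 2 to $\mathbf a=(\alpha_{j_1},\dots,\alpha_{j_m})$. We obtain $\Phi^{\mathbf j}\in\mathcal F$ and a point
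$$\mathbf p^{\mathbf j}=(z_0^{\mathbf j},\mathbf z^{\mathbf j},\nu^{\mathbf j},\mathbf y^{\mathbf j}),\qquad\mathbf y^{\mathbf j}=\nu^{\mathbf j}\nabla_{\mathbf z}\Phi^{\mathbf j}(z_0^{\mathbf j},\mathbf z^{\mathbf j})=(\sigma'(\alpha_{j_i}))_{i\le m}.$$

For $\mathbf k\in[N]^m$, define $A_{\mathbf k}=\prod_{i=1}^mA_{k_i}(z_i,y_i)$. This is a polynomial of total degree at most $2mD$. We bound the rank of the matrix $W=(A_{\mathbf k}(\mathbf p^{\mathbf j}))_{\mathbf j,\mathbf k}$ from both sides.

*Lower bound.* Row $\mathbf j$ of $W$ is the tensor $\bigotimes_i\mathbf A(z_i^{\mathbf j},\sigma'(\alpha_{j_i}))$. By Lemma 2, the number of indices $i$ with $|z^{\mathbf j}_i-\alpha_{j_i}|>e^{-D^6}$ is at most
$$240\,m\eta\,e^{2D^6}=240\,m\,e^{-D^6}\le m/8 .$$
Lemmas 3 and 4 now give
$$\operatorname{rank}W\ge4^{-m}D^{3m/2}. \tag{3}$$

*Upper bound.* For $\Phi\in\mathcal F$, let $V_\Phi$ be the Zariski closure of the graph of
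$$(z_0,\mathbf z,\nu)\mapsto\nu\nabla_{\mathbf z}\Phi(z_0,\mathbf z).$$
It is irreducible of dimension $m+2$. The function $\nu\Phi$ has cost at most $3s+4m+3$. By the derivative inequality and the degree bound,
$$\deg V_\Phi\le2^{9s+12m+9}.$$

Every point $\mathbf p^{\mathbf j}$ with $\Phi^{\mathbf j}=\Phi$ lies on $V_\Phi$. By the Hilbert function bound, the corresponding rows of $W$ have rank at most
$$\deg V_\Phi\cdot\binom{2mD+m+2}{m+2}\le2^{9s+12m+9}(3eD)^{m+2}.$$
There are at most $2^s$ choices of $\Phi$, and $m+2\le5m/4$ because $m\ge8$. Thus
$$\operatorname{rank}W\le2^{10s+12m+9}(3eD)^{5m/4}. \tag{4}$$

Comparing (3) with (4) gives
$$\frac m4\log_2D\le10s+14m+9+\frac{5m}4\log_2(3e)\le10s+20m . \qquad∎$$

### A.3 Proof of Thm. 3

The map $v\mapsto\sigma(8v)-\frac12=\frac12\tanh(4v)$ preserves signs. We also have $\tanh v\ge\frac34\min\{v,1\}$ for $v\ge0$. Hence $f_{m,t}<0$ when $u_0<0$, and by induction on $t$,
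$$f_{m,t}\ge\min\left\{(3/2)^{t-2}u_0,\ 3/8\right\}\qquad\text{when }u_0\ge0 .$$

Let $D=\lfloor(\Lambda/10)^{1/6}\rfloor$ and $\eta=e^{-3D^6}$. For $\Lambda\ge20$,
$$\eta\ge e^{-0.3\Lambda}\ge7e^{-0.4\Lambda}\ge3\epsilon\,(2/3)^{t-2}.$$
Since $\epsilon\le1/8$, it follows that $u_0\ge\eta$ implies $f_{m,t}\ge3\epsilon$.

Now suppose that $g$ $\epsilon$-approximates $f_{m,t}$. In the variables $z_i=x_i-\frac52$, the network $G=g-2\epsilon$ has the same size as $g$ and separates with margin $\eta$. By Thm. 4, this size is at least $\frac m{40}\log_2D-2m$. That is at least $c\,m\log\Lambda$ once $\Lambda_0$ is large enough. ∎

### A.4 Proof of Corollary 3

Thm. 3 gives $B=\Omega(\log\Lambda)$. It remains to show that $B=\Omega(\log L)$ when $L\ge64$.

Consider the chain $v_0=x$, $v_j=\sigma(2Lv_{j-1}/3)-\frac12$, with output $f=v_{t-1}$. It belongs to $\mathcal N_{t,t,L}$ and satisfies $f(0)=0$. As in A.3, for $x\ge0$ we have $v_j\ge\min\{Lv_{j-1}/8,\,3/8\}$. Therefore $f(x^*)\ge3/8$ at $x^*=\frac38(8/L)^{t-1}$.

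Let $g$ be a polynomial network of size $s$ that $\epsilon$-approximates $f$. Then $\deg g\le2^s$, $|g|\le1$ on $[-1,1]$, and $g(x^*)-g(0)\ge1/8$. Markov's inequality states that $\max|g'|\le(\deg g)^2\max|g|$ on $[-1,1]$. It gives
$$4^s\ge\frac1{8x^*}=\frac13\left(\frac L8\right)^{t-1}.$$
Thus $tB\ge S(t,t,L,\epsilon)=\Omega(t\log L)$. ∎
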